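\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
  {\LARGE\bfseries
  Linear Exact Repair in MDS Array Codes:\\[0.3em]
  Short Proofs of the Projective Counting Bound\\[0.3em]
  and Its Companion Theorems\par}
  \vspace{1em}
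  {\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Compared with downloading every surviving node, how many symbols can linear exact repair save in an $(n,k,\ell)$ MDS array code over $\F_q$? For redundancy $r=n-k\ge2$, Liu and Wu showed that repair bandwidth and repair I/O are both at least
\[
  \ell(n-1)-\frac{q^{(r-1)\ell}-1}{q-1}.
\]
We give a one-paragraph proof that assigns one vector to each saved symbol. Any two of these vectors are independent, which gives the bound. If $r\ge3$, any three are independent, which makes the bound strict for every $\ell\ge1$.

We also give short proofs of the two-parity theorems of Liu and Wu. For $r=2$, $q\ge3$, $\ell\ge2$ and $t=(q^\ell-1)/(q-1)$, the bound is attained whenever $\min\{2t,3t-6\}\le n\le q^\ell+1$. If moreover $\ell=2$ and the node subspaces lie in a regular spread, this range cannot be enlarged. A circle with two crossing chords replaces the computations previously used for three exceptional parameter sets.
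\end{abstract}

\tableofcontents

\section{Introduction}

A storage system based on an $(n,k,\ell)$ MDS array code keeps $\ell$ symbols in each of $n$ nodes, and any $k$ nodes determine the data. The cost of rebuilding one lost node is measured by the number of symbols downloaded, the \emph{repair bandwidth}, or by the number read, the \emph{repair I/O}. Meeting the cut-set bound on bandwidth~\cite{DGW10} requires very large $\ell$ at high rate~\cite{AG19}. One therefore wants bounds that reflect a fixed sub-packetization level $\ell$ and a fixed field size $q$; see~\cite[Open Problem~9]{RBS22}.

The main theorem of Liu and Wu~\cite{LW26}, the \emph{projective counting bound}, is of this kind. Three companion theorems in their paper describe when it is attained. Our purpose is to prove all four results more simply, with no loss of generality and without using any lemma from the repair literature.

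The proofs of the bound that we know~\cite{LW26,Wu26a,ZLH26} have two stages. If helper $j$ saves $a_j$ symbols, they first bound $\sum_j(q^{a_j}-1)$ by a packing or incidence argument, and then linearize to bound $\sum_j a_j$. We count $\sum_j a_j$ directly, as the length of a list of basis vectors. The MDS property says that any $r$ vectors of the list are independent. The same list then settles strictness and supplies the equality analysis for the converse theorem.

\subsection{Main Results}

The four \emph{repair parameters} of a code are its average and worst-case repair bandwidth, $\beta_{\avg}$ and $\beta_{\max}$, and its average and worst-case repair I/O, $\gamma_{\avg}$ and $\gamma_{\max}$. All refer to linear exact repair, as defined in Section~\ref{sec:model}. Write
\[
  T_{r,\ell}(q):=\frac{q^{(r-1)\ell}-1}{q-1}.
\]
The following are Theorems~1.1--1.4 of~\cite{LW26}. The second is stated there for $\ell\ge2$.

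\begin{theorem}[Projective counting bound]\label{thm:bound}
Every $(n,k,\ell)$ MDS array code over $\F_q$ with $r=n-k\ge2$ satisfies
\[
  \beta_{\avg},\ \beta_{\max},\ \gamma_{\avg},\ \gamma_{\max}\ \ge\ \ell(n-1)-T_{r,\ell}(q).
\]
\end{theorem}

\begin{theorem}\label{thm:strict}
If $r\ge3$, all four inequalities in Theorem~\ref{thm:bound} are strict, for every $\ell\ge1$.
\end{theorem}

With two parities, equality does occur.

\begin{theorem}\label{thm:attain}
Let $q\ge3$, $\ell\ge2$ and $t:=(q^\ell-1)/(q-1)$. Whenever
\[
  \min\{2t,\,3t-6\}\le n\le q^\ell+1,
\]
some $(n,n-2,\ell)$ MDS array code over $\F_q$ has all four repair parameters equal to $\ell(n-1)-t$.
\end{theorem}

The last theorem is a converse for $\ell=2$, restricted to codes whose node subspaces belong to a regular spread.

\begin{theorem}\label{thm:converse}
Let $q\ge3$, and let $\mathcal S$ be a regular spread of $\PG(3,q)$. Consider the $(n,n-2,2)$ MDS array codes over $\F_q$ with all node subspaces in $\mathcal S$. The following conditions on $n$ are equivalent:
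\begin{enumerate}[label=(\arabic*),itemsep=0pt]
  \item $\min\{2q+2,\,3q-3\}\le n\le q^2+1$;
  \item some such code has all four repair parameters equal to $2(n-1)-(q+1)$;
  \item some such code has at least one repair parameter equal to $2(n-1)-(q+1)$.
\end{enumerate}
\end{theorem}

In~\cite{LW26}, conditions (2) and (3) are merged into one. Section~\ref{sec:bound} treats the first two theorems, and Section~\ref{sec:two} the last two.

\subsection{Prior and Related Work}

Guruswami and Wootters~\cite{GW16} bounded the repair bandwidth of scalar MDS codes by averaging over dual codewords. For array codes with $r=\ell=2$, Zhang, Li, and Hu~\cite{ZLH25} gave bounds depending only on $n$, and Wu~\cite{Wu26b} later determined the exact worst-case optima over all such codes. These optima go beyond Theorem~\ref{thm:attain} for $\ell=2$, and we do not reprove them.

Theorem~\ref{thm:bound} was first obtained by packing projective subspaces into the kernel of the repair matrix~\cite[Lemma~3.1]{LW26}. Wu~\cite{Wu26a} counted incidences in the dual of the quotient by this kernel. His bound is stronger for $r\ge3$, and so also implies Theorem~\ref{thm:strict}. Zhang, Li, and Hu~\cite{ZLH26} derived both bounds from Hamming and Plotkin inequalities for two auxiliary mixed-alphabet codes.

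Our argument is closest to~\cite{LW26}, since it ends by counting the points of the same kernel. The independence of our list is a scalar form of the distance property of the null-space code in~\cite[Lemma~2]{ZLH26}. Counting pairwise independent vectors is the classical argument behind Hamming codes. The original proof of Theorem~\ref{thm:bound} is already short, and for that theorem alone the gain is modest: the subspace reformulation, the packing inequality and the linearization are replaced by a choice of bases. In exchange, we do not obtain the finer inequalities for $\sum_j q^{a_j}$. The gain is larger for the companion theorems.

\begin{itemize}[itemsep=2pt]
  \item For Theorem~\ref{thm:strict}, Liu and Wu combine an equality analysis, the length bound $n\le q^\ell+r-1$, and a numerical comparison. We add two vectors of the list.
  \item For Theorem~\ref{thm:attain}, we keep their construction for $n\ge2t$, their way of choosing columns, and their idea of using three hit sets for shorter lengths. They find these sets by computing in $\F_9$ and $\F_{16}$ \cite[Appendix~B]{LW26}. We use one configuration that works for all $q\ge3$.
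  \item For Theorem~\ref{thm:converse}, we follow their reduction to hit sets with small pairwise intersections. Their analysis of minimal subfamilies with empty intersection \cite[Appendix~C]{LW26} is replaced by asking whether there are three distinct hit sets.
\end{itemize}

The two geometric facts that we need, Lemma~\ref{lem:circles} and Proposition~\ref{prop:regular}, are classical~\cite{Dem68,BB66}. Their proofs are included.

\section{MDS Array Codes and Linear Exact Repair}\label{sec:model}

We use the model of~\cite{LW26}. Let $1\le k<n$ and $r:=n-k$. An \emph{$(n,k,\ell)$ MDS array code} over $\F_q$ is the set of solutions $(C_1,\dots,C_n)\in(\F_q^\ell)^n$ of
\[
  H_1C_1+\dots+H_nC_n=0,\qquad H_j\in\F_q^{r\ell\times\ell},
\]
where $H_I:=[\,H_j\,]_{j\in I}$ is invertible for each set $I$ of $r$ indices. The column space of the block $H_j$ is the \emph{node subspace} of node $j$.

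A matrix $M\in\F_q^{\ell\times r\ell}$ \emph{repairs node $i$} if $MH_i$ is invertible, so that $C_i$ can be recovered from $\sum_jMH_jC_j=0$. Such a matrix has rank $\ell$. Its bandwidth and I/O are
\[
  \BW_i(M):=\sum_{j\ne i}\rank(MH_j),\qquad
  \IO_i(M):=\sum_{j\ne i}\nz(MH_j),
\]
where $\nz$ counts nonzero columns. Let $\beta_i$ and $\gamma_i$ be the respective minima over all $M$ that repair node $i$. Their averages and maxima over $i$ are the four repair parameters. Since $\nz\ge\rank$, we have $\gamma_i\ge\beta_i$. A lower bound valid for every $\BW_i(M)$ is therefore valid for all four parameters.

\section{The Projective Counting Bound}\label{sec:bound}

\subsection{One Vector for Each Saved Symbol}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $M$ repair node $i$. For each $j\ne i$, take a basis of $\ker(MH_j)$ and multiply its vectors by $H_j$. By rank--nullity, this produces a list
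\begin{equation}\label{eq:list}
  v_1,\dots,v_s\in\ker M,\qquad s=\ell(n-1)-\BW_i(M).
\end{equation}
Any $r$ or fewer entries are linearly independent: they come from at most $r$ blocks, so they are the images of independent vectors under an invertible matrix $H_I$. As $r\ge2$, the entries span $s$ distinct one-dimensional subspaces of $\ker M$. This kernel has dimension $(r-1)\ell$, so it has $T_{r,\ell}(q)$ such subspaces. Hence $s\le T_{r,\ell}(q)$.
\end{proof}

\subsection{Strictness for Three or More Parities}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Suppose that $r\ge3$ and $s=T_{r,\ell}(q)$ in~\eqref{eq:list}. Then $s\ge3$, and every vector of $\ker M$ is a multiple of an entry. In particular $v_1+v_2$ is, which gives a dependence among at most three entries. This is a contradiction.
\end{proof}

\begin{remark}
Choosing bases also shortens the proof of Wu's bound~\cite{Wu26a}. Take a basis of the \emph{left} kernel of each square matrix $MH_j$, $j\ne i$. This gives $s$ nonzero row vectors in $\F_q^\ell$. If $r$ of them were multiples of one vector $y$, they would come from a set $I$ of $r$ distinct blocks, and $yMH_I=0$ would force $y=0$. Thus $s\le(r-1)(q^\ell-1)/(q-1)$. We do not use this below.
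\end{remark}

\section{Codes with Two Parities}\label{sec:two}

In this section $r=2$, $q\ge3$, $\ell\ge2$ and $t:=(q^\ell-1)/(q-1)$. Put $K:=\F_{q^\ell}$ and identify $\F_q^{2\ell}$ with $K^2$. Subspaces, dimensions and bases are taken over $\F_q$.

The \emph{slope} of a nonzero vector $(x,y)\in K^2$ is $y/x\in K\cup\{\infty\}$. The vectors of slope $c$, together with zero, form an $\ell$-dimensional subspace $\cH_c$. These subspaces are pairwise complementary and constitute the \emph{Desarguesian spread}. A set $\Omega$ of $n\ge3$ slopes therefore defines an $(n,n-2,\ell)$ MDS array code with nodes indexed by $\Omega$, once a basis of each $\cH_c$ is chosen as the block $H_c$.

The \emph{hit set} $B(W)$ of an $\ell$-dimensional subspace $W$ is the set of slopes of its nonzero vectors. It has at most $t$ elements, and we call it \emph{full} if it has exactly $t$. In finite geometry, such a subspace $W$ is called scattered~\cite{BL00}.

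\subsection{Attaining the Bound}

\begin{lemma}\label{lem:design}
Suppose that $\Omega$ contains two or three full hit sets $B(W_a)$ with no slope common to all of them. Then the blocks can be chosen so that all four repair parameters equal $\ell(n-1)-t$.
\end{lemma}

\begin{proof}
For each $a$ and each $c\in B(W_a)$, mark a one-dimensional subspace of $W_a\cap\cH_c$. At most two are marked in each $\cH_c$, so we can take as $H_c$ a basis containing a generator of each marked subspace.

If node $c$ fails, choose $a$ with $c\notin B(W_a)$ and a matrix $M\in\F_q^{\ell\times2\ell}$ with kernel $W_a$. Since $W_a\cap\cH_c=\{0\}$, this matrix repairs node $c$. It annihilates a column in each of the $t$ blocks indexed by $B(W_a)$, so $\beta_c\le\gamma_c\le\ell(n-1)-t$. Theorem~\ref{thm:bound} gives equality for all four parameters.
\end{proof}

When $\ell=2$, we call a full hit set a \emph{circle}. It has $t=q+1$ points.

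\begin{lemma}\label{lem:circles}
Let $\ell=2$. Two distinct circles share at most two points.
\end{lemma}

\begin{proof}
Suppose that $B(W)$ and $B(W')$ share distinct slopes $a,b,c$. Multiplying $W'$ by an element of $K^\times$ preserves its hit set, so we may assume that $W$ and $W'$ share a vector $w$ of slope $c$. Write $w=u+v$ with $u\in\cH_a$ and $v\in\cH_b$. This decomposition is unique, and both terms are nonzero. Since $\dim W=2$, we have $W=(W\cap\cH_a)\oplus(W\cap\cH_b)$, so $u,v\in W$. The same holds for $W'$, and hence $W=\Span\{u,v\}=W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
It suffices to find hit sets as in Lemma~\ref{lem:design} whose union has at most $n$ elements, because we can then add arbitrary slopes until $|\Omega|=n$.

\smallskip
\noindent\textbf{Two cosets.}
The group $\Sigma:=\{x^{q-1}:x\in K^\times\}$ has order $t$ and index $q-1\ge2$ in $K^\times$. Each coset $b\Sigma$ is the hit set of the subspace $\{(x,bx^q):x\in K\}$. Two distinct cosets thus cover the range $n\ge2t$. If $\ell\ge3$, then $2t\le3t-6$ and we are done.

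\smallskip
\noindent\textbf{A circle and two chords.}
Let $\ell=2$, and view $K$ as an affine plane over $\F_q$. The affine line through distinct $x,y\in K$, together with $\infty$, is a circle: it is the hit set of $\Span\{(1,x),(1,y)\}$.

Let $\omega$ generate $\Sigma$. Its order is $q+1\ge4$, so $\omega\notin\F_q$ and $1,\omega,\omega^2,\omega^3$ are distinct. Let $\Lambda$ be the affine line through $1$ and $\omega^2$, and take the circles
\[
  \Sigma,\qquad \Lambda\cup\{\infty\},\qquad \omega\Lambda\cup\{\infty\}.
\]
By Lemma~\ref{lem:circles}, the first meets the other two in exactly $\{1,\omega^2\}$ and $\{\omega,\omega^3\}$, respectively. Hence no point lies on all three. Since $\omega\notin\F_q$, the lines $\Lambda$ and $\omega\Lambda$ have different directions, so the last two circles share $\infty$ and exactly one point of $K$. The union has $3t-6$ points, which covers the range $n\ge3t-6$.
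\end{proof}

\subsection{The Length Condition in a Regular Spread}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
A change of coordinates in $\F_q^4$ affects neither a code nor its repair parameters. By Proposition~\ref{prop:regular}, we may therefore take $\mathcal S$ to be the Desarguesian spread. The constructions above prove (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate.

Assume (3), and let $\Omega$ be the set of slopes of the node subspaces. These are distinct by the MDS property, so $n=|\Omega|\le q^2+1$. The proof of Theorem~\ref{thm:bound} gives $\gamma_c\ge\beta_c\ge2(n-1)-t$ at every node, where $t=q+1$. Thus (3) forces $\beta_c=2(n-1)-t$ for every $c\in\Omega$.

Fix $c$, let $M$ repair it with this bandwidth, and put $W:=\ker M$. The list~\eqref{eq:list} has $t$ entries, so it represents every one-dimensional subspace of $W$. Hence $B(W)\subseteq\Omega\setminus\{c\}$. If two entries had the same slope $d$, they would span $W=\cH_d$. All $t>2$ entries would then come from block $d$, which contributes at most two. So the slopes are distinct, and $B(W)$ is a circle.

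We have shown that each point of $\Omega$ is avoided by some circle contained in $\Omega$. If $\Omega$ contains three distinct circles, then $n\ge3t-6$ by Lemma~\ref{lem:circles}. Otherwise it contains exactly two, they are disjoint, and $n\ge2t$. This proves (1).
\end{proof}

\appendix
\section{Coordinates for a Regular Spread}

Lines of $\PG(3,q)$ are two-dimensional subspaces of $\F_q^4$, and a \emph{spread} is a set of $q^2+1$ pairwise skew lines. The \emph{regulus} through three pairwise skew lines consists of the lines that meet every common transversal of the three. A spread is \emph{regular} if it contains the regulus through any three of its lines. The following classical fact (see~\cite{BB66}) is quoted in~\cite{LW26}. We need it only for Theorem~\ref{thm:converse}.

\begin{proposition}\label{prop:regular}
For $q\ge3$, every regular spread of $\PG(3,q)$ is the Desarguesian spread in suitable linear coordinates.
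\end{proposition}

\begin{proof}
Choose coordinates $(x,y)\in\F_q^2\times\F_q^2$ in which three lines of the spread are $x=0$, $y=0$ and $y=x$. The lines other than $x=0$ are graphs $y=Ax$, where $A$ ranges over a set $\mathcal A$ of $q^2$ matrices. This set contains $0$ and $I$, and its nonzero members are invertible.

Let $A,B\in\mathcal A$ be distinct. A common transversal of $x=0$, $y=Ax$ and $y=Bx$ projects onto a one-dimensional subspace $\F_qu$ of the first factor. It therefore contains $(u,Au)$ and $(u,Bu)$, and so meets the graph of $(1-\lambda)A+\lambda B$ for each $\lambda\in\F_q$. By regularity, $(1-\lambda)A+\lambda B\in\mathcal A$.

Taking $A=0$ shows that $\mathcal A$ is closed under scalar multiplication. Taking $\lambda\notin\{0,1\}$ then shows that it is closed under addition. Hence $\mathcal A=\Span\{I,A_0\}$ for some $A_0$. By the Cayley--Hamilton theorem this is a commutative ring. It has no zero divisors, so it is a field $K$ of order $q^2$. Identifying the one-dimensional $K$-space $\F_q^2$ with $K$ turns the spread into $\{\cH_c:c\in K\cup\{\infty\}\}$.
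\end{proof}

\phantomsection
\addcontentsline{toc}{section}{\refname}
\end{document}
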